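# COMPRESSED SENSING BEYOND ACTIVE LEARNING: SHARP RATES FOR PIECEWISE CONSTANT SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Castro, Haupt and Nowak showed that $k$ noisy non-adaptive projections recover a $d$-dimensional boundary fragment on $n^d$ pixels with mean square error $O((1+n\sigma^2)k^{-1/(d-1)}\log n)$. At high SNR this is within a logarithm of the rate of active learning. This paper determines the best non-adaptive error for every $n$, $k$ and $\sigma$, up to constant factors and down to the scale of one pixel. At high polynomial SNR the error is of order $(k\log n)^{-1/(d-1)}$. Thus compressive sampling outperforms every adaptive pixel sampling scheme, and in this regime adaptive projections can gain only a constant factor more. An explicit design, decoded by rounding, attains the rate. We also find the sharp rate for deterministic sensing matrices, which can be worse by an unbounded factor. Both rates extend to binary images whose boundaries are not graphs.

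## 1. INTRODUCTION

Compressive sampling (CS) observes a signal through projections chosen in advance. Active learning observes single pixels, each chosen in the light of earlier observations. For images made of two constant regions with a Lipschitz boundary, active learning improves the minimax rate from $k^{-1/d}$ to $k^{-1/(d-1)}$ [2, 3, 4]. Castro, Haupt and Nowak [1] proved that random projections of single image columns come within a factor $O((1+n\sigma^2)\log n)$ of the faster rate. Their benchmark, however, is a lower bound for pixel samples. It leaves open how well projections can do.

Related work gives recovery guarantees for noisy random projections [5], for total variation minimization [6] and for decoders built from compression codes [7]. Limits of adaptive and non-adaptive sensing are known for sparse vectors and structured supports [8, 9]. It is also known that a precise measurement can carry many bits. This is exploited for signals with discrete entries in [10, 11], and Krieg, Novak, Plaskota and Ullrich [12] characterize arbitrary, possibly discontinuous, noisy measurements by entropy numbers. To our knowledge, none of this work determines the minimax error in the model of [1].

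Two difficulties arise there. First, a linear measurement cannot quantize a boundary, and the unresolved fine detail overwrites any low-order digits. We overcome this with a randomly shifted comb, a linear functional that acts with high probability as a dithered quantizer [13]. Second, the usual capacity bound does not separate deterministic from randomized designs. For this we use Gromov's waist theorem [14, 15]. Gao and Gao [16] recently applied that theorem to continuous measurements with bounded adversarial noise. Here it is combined with rounding to binary images and a Gaussian capacity bound.

## 2. FIXED, RANDOMIZED AND ADAPTIVE SAMPLING

Write $[n]=\{1,\dots,n\}$ and $m=d-1$. An image $f\in\{\pm1\}^{[n]^d}$ is observed through

$$y_j=\phi_j^Tf+w_j,\qquad \|\phi_j\|\le1,\qquad j=1,\dots,k,$$

where the $w_j$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$. Let $\Phi$ be the matrix with rows $\phi_j^T$. We consider two classes.

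- The class $\mathcal F_d$ of [1] consists of the images $f_{i,j}=2\cdot\mathbf 1\{j/n\le g(i/n)\}-1$, with $i\in[n]^m$ and $j\in[n]$, where $g$ is $\beta$-Lipschitz and $\beta>0$. For $d=1$ these are the $n+1$ step vectors. The pixels with a common $i$ form a *column*.
- The class $\mathcal B_d$ is a binary version of the box-counting class of [4]. Here $n$ is a power of two and $B\ge2$. An image belongs to $\mathcal B_d$ if, for each power of two $L\le n$, it is non-constant on at most $BL^m$ dyadic cubes of side $n/L$.

The risk of a scheme is the supremum over the class of $\mathbb E[n^{-d}\|\hat f-f\|^2]$. Denote the infimum of the risk by

- $R_{\rm fix}$, over deterministic matrices $\Phi$;
- $R_{\rm ran}$, over random matrices drawn before sampling and known to the estimator, as in [1];
- $R_{\rm ad}$, over adaptive, possibly randomized, choices of the $\phi_j$;
- $R_{\rm col}$, over adaptive choices in which each $\phi_j$ is supported in one column.

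The last family contains all of active learning as well as the scheme of [1]. Clearly $R_{\rm ad}\le R_{\rm ran}\le R_{\rm fix}$.

Positive constants $c,C,C_1,\dots$, and those implicit in $\asymp$, depend only on $d$ and on $\beta$ or $B$. Let $Q$ be the standard Gaussian tail function, and put

$$\eta=\min\Big\{1,\Big(\frac{\sigma^2}{kn^d}\Big)^{1/(2d)}\Big\},\qquad \lambda=\frac{k}{n^d\sigma^2}.$$

For $d\ge2$, put

$$S=\frac{n^d}{\sigma^2k^{(d+1)/m}},\qquad S_0=\frac1{\sigma^2k^{1/m}},\qquad \rho(x)=\big(k\log(e+x)\big)^{-1/m}.$$

**Theorem 1.** *Let $n,k\ge1$ and $\sigma>0$. For $d\ge2$, on either class $\mathcal F_d$ or $\mathcal B_d$,*

$$R_{\rm ran}+\tfrac1n\ \asymp\ \eta+\rho(S)+\tfrac1n, \tag{a}$$

$$R_{\rm fix}+\tfrac1n\ \asymp\ \eta+\rho(S_0)+\tfrac1n, \tag{b}$$

$$R_{\rm ad}+\tfrac1n\ge c\,\rho(n^d/\sigma^2),\qquad R_{\rm col}+\tfrac1n\ge c\,k^{-1/m}. \tag{c}$$

*On $\mathcal F_d$, for every $d\ge1$, if $k\ge n^{m}$ and $\lambda\ge1$, then*

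$$\tfrac1n\,Q(\sqrt\lambda)\le R_{\rm ran}\le R_{\rm fix}\le\tfrac9n\,Q(\sqrt\lambda). \tag{d}$$

*In the remaining one-dimensional case, $d=1$ and $\lambda<1$, we have $R_{\rm ran}\asymp R_{\rm fix}\asymp\eta$.*

Consider first the high SNR regime of [1], $\sigma^2=1/n$. Let $d\ge 2$ and $k\le n^{m-\gamma}$ for a fixed $\gamma>0$. For large $n$, with constants that also depend on $\gamma$, the theorem gives

$$R_{\rm ad}\asymp R_{\rm ran}\asymp R_{\rm fix}\asymp(k\log n)^{-1/(d-1)}.$$

This improves the bound of [1] by a factor $(\log n)^{d/(d-1)}$. By (c), neither active learning nor a sharper analysis of the design in [1] can reach this rate.

At lower SNR the improvement is polynomial. The theorem implies that on $\mathcal F_d$, for $d\geq 2$ and all parameters,

$$R_{\rm fix}\le C\big((1+n\sigma^2)/k\big)^{1/m}.$$

For $k\le n^m$ this follows from $\eta\le k^{-1/m}S^{-1/(2d)}$ and $S\ge1/(n\sigma^2)$. For $k>n^m$ it follows from (b) and (d), since $\eta\le\lambda^{-1/(2d)}/n$ and $(n\sigma^2/k)^{1/m}=\lambda^{-1/m}/n$. Section 5 shows that (a) and (b) are often much smaller still.

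For $d=1$, the bound in [1] is $4n\alpha^k$, with $\alpha=\max\{e^{-1/(2n\sigma^2)},\frac12+\frac12e^{-2/(n\sigma^2)}\}$. Its authors suggest that $\alpha$ might be improved. Part (d), which is elementary, shows that the best non-adaptive value is exactly $e^{-1/(2n\sigma^2)}$.

## 3. SAMPLING AND RECONSTRUCTION ALGORITHMS

An image in $\mathcal F_d$ is described by its heights $\theta_i\in\{0,\dots,n\}$, where $\theta_i$ counts the positive pixels in column $i$. We have $\|f-f'\|^2=4\|\theta-\theta'\|_1$. An array of heights occurs in $\mathcal F_d$ if and only if

$$|\theta_i-\theta_{i'}|<1+\beta|i-i'|\quad\text{for all }i,i'. \tag{1}$$

Necessity holds because $\theta_i$ is $\lfloor ng(i/n)\rfloor$ clipped to $[0,n]$. For sufficiency take $ng(x/n)=\max_i(\theta_i-\beta|x-i|)$.

Let $\chi=(f+1)/2$. A sample with $\phi=v/\|v\|$ yields $v^T\chi$ plus Gaussian noise of variance $\sigma^2\|v\|^2/4$. We call this *measuring* $v^T\chi$.

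Let $d\ge2$. Choose an integer $1\le h\le n$ and set $L=\lfloor n/h\rfloor$. Split $[n]$ into $L$ intervals with lengths in $[h,2h)$. This splits $[n]^m$ into $L^m$ cells. Number them in snake order, so that consecutive cells share a face. Both schemes below estimate one height per cell and round it to the nearest element of $\{0,\dots,n\}$. Rounding at most doubles the error.

**Averaging scheme.** Measure the mean height of each cell $\lfloor k/L^m\rfloor$ times and average the results.

**Comb scheme.** Choose integers $1\le s\le h$ and $b\ge1$. In cell $u$, fix a cube $T_u$ of side $s$. Draw $U$ uniformly from $[h]$ and define the linear functionals

$$x_u=s^{-d}\sum_{i\in T_u}\ \sum_{\ell=0}^{L-2}\ \sum_{j=0}^{s-1}\chi_{i,\,U+\ell h+j}.$$

The support of $x_u$ is a vertical comb of $L-1$ disjoint cubes of side $s$. Unless the boundary cuts one of these teeth, $x_u$ is an integer, namely the number of teeth below the boundary.

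Let $K=\lceil4(1+\beta)\sqrt m\rceil$ and $M=2K+1$. Divide the cells into $\lceil L^m/b\rceil$ blocks of at most $b$ consecutive cells. For a block whose cells are relabelled $1,\dots,b'$, measure the single number

$$z=M^{b'-1}x_1+\sum_{u=1}^{b'-1}M^{u-1}(x_{u+1}-x_u). \tag{2}$$

Round the result to the nearest integer, and write that integer in the unique form

$$M^{b'-1}\hat q_1+\sum_{u=1}^{b'-1}M^{u-1}\Delta_u,\qquad \hat q_1\in\mathbb Z,\quad\Delta_u\in\{-K,\dots,K\}.$$

Set $\hat q_{u+1}=\hat q_u+\Delta_u$, and estimate the height in cell $u$ by $h\hat q_u$. Decoding takes $O(L^m)$ arithmetic operations, and $U$ is the only randomness in the design.

## 4. PROOF OF THEOREM 1

Assume $d\ge2$ until Section 4.5. The upper bounds in (a) and (b) follow from three claims, valid for some $C_1$ and all integers $b\ge1$:

$$R_{\rm fix}\le C\big(\eta+k^{-1/m}+1/n\big), \tag{3}$$

$$R_{\rm ran}\le C\big((kb)^{-1/m}+1/n\big)\quad\text{if }S\ge e^{C_1b}, \tag{4}$$

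$$R_{\rm fix}\le C\big((kb)^{-1/m}+1/n\big)\quad\text{if }S_0\ge e^{C_1b}. \tag{5}$$

Indeed, if $S<e^{C_1}$ then $\rho(S)\asymp k^{-1/m}$, and (3) applies. Otherwise use (4) with $b=\lfloor C_1^{-1}\log S\rfloor$. The same reasoning applies to $S_0$.

### 4.1. Upper bounds for boundary fragments

For (3), we may assume $\eta<1$, since $\hat f=0$ has risk 1. Use the averaging scheme with $h=\lceil n\max\{\eta,k^{-1/m}\}\rceil$, so that $L^m\le k$. The mean height of a cell is $v^T\chi$ with $\|v\|^2\le n/h^m$. Its estimate has variance at most

$$\frac{\sigma^2n}{4h^m}\cdot\frac{2L^m}{k}\le\frac{(n\eta)^{2d}}{h^{2m}}\le h^2.$$

By (1), the heights in a cell differ by at most $Ch$. The risk is therefore at most $Ch/n$, which proves (3).

Next we show that the comb scheme uses at most $k$ samples and has risk at most $Ch/n$, provided that

$$kb\ge(n/h)^m,\qquad b^2(s-1)\le h,\qquad bM^{2b}\sigma^2\,n/h\le s^d. \tag{6}$$

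The first condition gives the sample count. The risk bound is trivial for $L=1$, so let $L\ge2$. Define

$$q(t)=\#\{0\le\ell\le L-2:\ U+\ell h\le t\}.$$

This function is nondecreasing. It satisfies $|q(t)-q(t')|\le\lceil|t-t'|/h\rceil$, and $|hq(t)-t|\le2h$ for $0\le t\le n$. Any given integer is a jump of $q$ with probability at most $1/h$.

Fix $i_u\in T_u$ and let $q_u=q(\theta_{i_u})$. Since $|i_{u+1}-i_u|\le4h\sqrt m$, (1) gives $|q_{u+1}-q_u|\le K$. Moreover, $x_u$ is the average of $q(\theta_i-j)$ over $i\in T_u$ and $0\le j<s$. By (1), all these arguments lie within $C(s-1)$ of $\theta_{i_u}$. Hence

$$|x_u-q_u|\le C\ \text{ always},\qquad \Pr(x_u\ne q_u)\le C(s-1)/h. \tag{7}$$

The vector representing $x_u$ has squared norm at most $Ls^{-d}$. The absolute values of the coefficients in (2) sum to at most $2M^{b'-1}\le M^b$. By (6), the noise $\zeta$ in the measurement of $z$ therefore has variance at most $1/b$.

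Call a block *bad* if $|\zeta|\ge1/2$, or if $x_u\neq q_u$ for one of its cells. By (6), (7) and Chebyshev's inequality,

$$\Pr(\text{bad})\le 4/b+Cb(s-1)/h\le C/b.$$

In a block that is not bad, uniqueness of the expansion gives $\hat q_u=q_u$ for every $u$.

In any block, (7) gives $|x_{u+1}-x_u|\le C$, and so $|z/M^{b'-1}-q_1|\le C$. The decoding rule gives $|\hat q_1-z/M^{b'-1}|\le1+|\zeta|$. Each decoded difference is wrong by at most $2K$. Consequently

$$\mathbb E|\hat q_u-q_u|\le C+\mathbb E|\zeta|+2Kb\Pr(\text{bad})\le C.$$

Every height in cell $u$ is within $Ch$ of $hq_u$, so the risk is at most $Ch/n$. When $s=1$ we always have $x_u=q_u$, and $U$ may be fixed.

Now take $h=\lceil n(kb)^{-1/m}\rceil$. With $s=\lceil h/b^2\rceil$, conditions (6) hold whenever

$$b^{1+2d+(d+1)/m}M^{2b}\le S.$$

With $s=1$, they hold whenever $b^{1+1/m}M^{2b}\le S_0$. This proves (4) and (5) for $\mathcal F_d$.

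### 4.2. Upper bounds for the box-counting class

We replace digit expansions by random projections of small patches, and decode by least squares over a codebook, as in [7].

Take powers of two $s\le h\le n/2$, and set $L=n/h$ and $D=L^d\ge4$. In each dyadic cube of side $h$, choose a dyadic subcube of side $s$ uniformly at random. Let $x\in[-1,1]^D$ list the averages of $f$ over these patches. Let $z=\operatorname{sign}(x)$, with $\operatorname{sign}(0)=1$. Only non-constant patches contribute to $x-z$, so

$$\mathbb E\|x-z\|^2\le B(n/s)^m(s/h)^d\,\mathbf 1_{\{s>1\}}=BL^m(s/h)\,\mathbf 1_{\{s>1\}}. \tag{8}$$

Identify vectors in $\{\pm1\}^D$ with images that are constant on the $h$-cubes. Let $\mathcal C$ be the set of those lying in $\mathcal B_d$. The image $z$ equals $f$ on every $h$-cube on which $f$ is constant. Hence $z\in\mathcal C$, and the mean square distance from $z$ to $f$ is at most $4B/L$.

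Subdivide the non-constant dyadic cubes of an image in $\mathcal B_d$ recursively, stopping at side $h$. The resulting tree has at most $1+2^dBL^m$ nodes, each labelled $+$, $-$ or non-constant. Thus $|\mathcal C|\le e^{CL^m}$. Likewise, the set $T$ of non-constant $h$-cubes has at most $e^{CL^m}$ possible values.

Take positive integers $k',r,b$ with $k'r\le k$ and $L^m\le k'b$. Let $A$ be a $k'\times D$ matrix, independent of the patches, with independent rows uniform on the unit sphere. Each coordinate of $s^{d/2}Ax$ is a unit-norm projection of $f$. Sampling each one $r$ times gives $Ax+\zeta$, where each coordinate of the noise $\zeta$ has variance $\sigma^2/(rs^d)$. Let $\hat z$ minimize $\|Ax+\zeta-Az'\|$ over $z'\in\mathcal C$.

For a unit vector $v$, the coordinates of $\sqrt D\,Av$ are independent, with densities bounded by $(2\pi)^{-1/2}$. A ball of radius $\sqrt{\mu k'}$ in $\mathbb R^{k'}$ has volume at most $(2\pi e\mu)^{k'/2}$. Therefore

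$$\|A(z'-z'')\|^2\ge\mu\,\frac{k'}D\,\|z'-z''\|^2\quad\text{for all }z',z''\in\mathcal C, \tag{9}$$

except with probability at most $|\mathcal C|^2(e\mu)^{k'/2}$. Take $\mu=e^{-C_2b}$ with $C_2$ large. This probability is then at most $e^{-L^m}\le1/L$.

By minimality, $\|A(\hat z-z)\|\le2\|A(x-z)+\zeta\|$. Combining this with (9), the mean square error of the image $\hat z$ is at most

$$\frac CL+\frac8\mu\left(\frac{\mathbb E\|A(x-z)\|^2}{k'}+\frac{\sigma^2}{rs^d}\right). \tag{10}$$

The same bound holds for any fixed $A$ satisfying (9). We make three choices of parameters. If a choice gives $L=1$, the corresponding claim is trivial.

*Claim (4).* Take $k'=k$ and $r=1$. Let $L$ be the largest power of two not exceeding $\min\{n,(kb)^{1/m}\}$, and let $s$ be the least power of two with $s\ge\max\{1,\mu h\}$. By (8),

$$\mathbb E\|A(x-z)\|^2/k'=\mathbb E\|x-z\|^2/D\le2B\mu/L.$$

Also $\sigma^2L/(\mu s^d)\le b^{(d+1)/m}\mu^{-(d+1)}/S\le1$ if $C_1$ is large. So (10) is at most $C/L$.

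*Claim (5).* Keep $k'$, $r$ and $L$. Take $s=1$, arbitrary fixed patches, and a fixed $A$ satisfying (9). Now $x=z$ and $\sigma^2L/\mu\le b^{1/m}/(\mu S_0)\le1$. Again (10) is at most $C/L$.

*Claim (3).* Let $L$ be the largest power of two not exceeding $\min\{n,k^{1/m},1/\eta\}$. Take $b=1$, $s=h$, $k'=L^m$ and $r=\lfloor k/k'\rfloor$. Then $\mu$ is a constant and $\sigma^2/(rs^d)\le2(\eta L)^{2d}/L\le2/L$.

The vector $x-z$ is supported on $T$, and $\|x-z\|^2\le|T|\le BL^m$. The submatrix $\sqrt D\,A_T$ has independent isotropic rows with bounded sub-Gaussian norm. By [17, Theorem 5.39], its operator norm exceeds $\sqrt{k'}+C\sqrt{|T|}+v$ with probability at most $2e^{-cv^2}$, for $v\geq0$. Take $v=C\sqrt{L^m}$ and a union bound over $T$. This gives a fixed $A$ satisfying both (9) and $\|A_T\|^2\le CL^m/D$ for every possible $T$. For this $A$ and every $f$, we have $\|A(x-z)\|^2/k'\le C/L$. So (10) is at most $C/L$.

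### 4.3. Lower bounds in (a) and (c)

It suffices to treat $\mathcal F_d$. Indeed, if $\beta=1/\sqrt m$, then by (1) the heights over a cube of side $h$ differ by less than $h$. Each vertical stack of dyadic cubes then contains at most two non-constant cubes, so $\mathcal F_d\subset\mathcal B_d$.

Each lower bound has the form $R+1/n\ge c\,\omega$ for some $\omega\le1$. Put $\epsilon=\delta\omega$, where $\delta>0$ is a sufficiently small constant. If $\epsilon<1/n$ there is nothing to prove. Otherwise let $h=\lfloor n\epsilon\rfloor\ge1$ and $\kappa=\lceil1/\beta\rceil$. Choose

$$J=\lfloor n/(34\kappa h)\rfloor^m\ge\big(n/(68\kappa h)\big)^m\ge(68\kappa\epsilon)^{-m}$$

disjoint cubes $\Omega_u\subset[n]^m$ of side $34\kappa h$.

Let $\Phi_p\in\mathbb R^k$ list the weights that the design gives to pixel $p$. For a non-adaptive design, one of the $\lfloor n/h\rfloor$ disjoint slabs $\Sigma=[n]^m\times\{a+1,\dots,a+h\}$, $a=0,h,2h,\dots$, satisfies

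$$\mathbb E\sum_{p\in\Sigma}\|\Phi_p\|^2\le\frac{k}{\lfloor n/h\rfloor}\le\frac{2kh}n. \tag{11}$$

Fix this slab. For adaptive designs take $a=0$.

*A family of images.* For $i\in\Omega_u$ let

$$H(i)=\min\{h,\lfloor\beta\operatorname{dist}(i,\mathbb Z^m\setminus\Omega_u)\rfloor\}.$$

Define the mound $P_u=\{(i,j):i\in\Omega_u,\ a<j\le a+H(i)\}\subset\Sigma$. All mounds have the same size $V$. Since $H=h$ on a central cube of side $32\kappa h$, we have $32h^d\le V\le Ch^d$.

List the pixels of each mound layer by layer from the bottom. For $t\in\{0,\dots,V\}^J$, let $f^t$ be the flat image of height $a$ with the first $t_u$ pixels of each $P_u$ changed to $+1$.

These images lie in $\mathcal F_d$. Within $\Omega_u$ the heights have the form $a+\min\{H(i),\ell_u+\xi_i\}$ with $\xi_i\in\{0,1\}$, so (1) holds there. For all other pairs, (1) follows from $H(i)\le\beta|i-i'|$ for $i\in\Omega_u$ and $i'\notin\Omega_u$. Also $\|f^t-f^{t'}\|^2=4\|t-t'\|_1$.

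*Reduction to an information bound.* Suppose that $t$ is random and

$$\Pr\big(\|t-t'\|_1\le JV/16\big)\le e^{-J/8}\quad\text{for every fixed }t'. \tag{12}$$

Let $I$ be the mutual information between $t$ and the data, including the design. Given an estimate $\hat f$, let $f^{\hat t}$ be the nearest member of the family. Then $\|\hat f-f^t\|^2\ge\|\hat t-t\|_1$.

We use Fano's inequality in the following form (see [18]). If an event has probability at most $p_0$ under the product of the marginals, then its probability under the joint law is at most $(I+\log2)/\log(1/p_0)$. Thus $\|\hat t-t\|_1\le JV/16$ has probability at most $8(I+\log2)/J$. If $J\ge16(I+\log2)$, the risk is at least $JV/(32n^d)\ge c\epsilon$. It is therefore enough to find a prior satisfying (12) for which

$$\epsilon^mI\le C\delta, \tag{13}$$

with $C$ independent of $\delta$.

*The prior.* Let the $t_u$ be independent and uniform on $\{0,V\}$. For any $t'$, the events $|t_u-t'_u|\ge V/2$ are independent, and each has probability at least $1/2$. Hoeffding's inequality gives (12).

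For a non-adaptive design, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}(\phi_j^Tf^t\mid\Phi)=\sum_u(\phi_j^T\mathbf 1_{P_u})^2\le V\sum_{p\in\Sigma}\phi_{j,p}^2.$$

The Gaussian capacity bound, Jensen's inequality and (11) yield

$$I\le\frac k2\log\Big(1+\frac{2Vh}{n\sigma^2}\Big)\le\frac k2\log\Big(1+\frac{Cn^d\epsilon^{d+1}}{\sigma^2}\Big).$$

For $\omega=\eta$, this gives $\epsilon^mI\le Ckn^d\epsilon^{2d}/\sigma^2\le C\delta^{2d}$. For $\omega=\rho(S)$ we have $\epsilon\le k^{-1/m}$, so $I\le Ck\log(e+S)$ and $\epsilon^mI\le C\delta^m$. In both cases (13) holds, which proves (a).

For an adaptive design, $|\phi_j^Tf|^2\le n^d$. The chain rule gives $I\le\frac k2\log(1+n^d/\sigma^2)$, so (13) holds with $\omega=\rho(n^d/\sigma^2)$. If each $\phi_j$ is supported in a column, each sample involves at most one of the binary variables $t_u$. Then $I\le k\log2$, and (13) holds with $\omega=k^{-1/m}$. This proves (c).

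### 4.4. Lower bound in (b)

The term $\eta$ follows from (a). For $\omega=\rho(S_0)$, we keep the family $f^t$ and tailor the prior to the fixed matrix $\Phi$. Let $\gamma_J$ be the standard Gaussian measure on $\mathbb R^J$.

**Gaussian waist theorem** ([14]; see [15, Theorem 1.1]). *If $1\le k\le J$ and $G:\mathbb R^J\to\mathbb R^k$ is continuous, there is a fiber $Z=G^{-1}(y_0)$ such that, for all $r>0$,*

$$\gamma_J\{x:\operatorname{dist}(x,Z)\le r\}\ge\gamma_k\{x:\|x\|\le r\}.$$

For small $\delta$ we have $J\ge1024k$. Extend $t\mapsto f^t$ to $[0,V]^J$ by letting each pixel pass linearly from $-1$ to $+1$ in its turn. Each mound then contains at most one fractional pixel.

Put $\tau(x)=(VQ(x_u))_{u\le J}$. This map carries $\gamma_J$ to the uniform law on $[0,V]^J$, and

$$\|\tau(x)-\tau(x')\|_1\le V\sqrt{J/(2\pi)}\,\|x-x'\|.$$

Apply the waist theorem to $G(x)=\Phi f^{\tau(x)}$ with $r=\sqrt{2k}$. By Markov's inequality, the set $W$ of points within distance $\sqrt{2k}$ of $Z$ has $\gamma_J(W)\ge1/2$.

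Points of $Z$ need not correspond to binary images, so we round them. Define

$$\mathcal T=\{t\in\{0,\dots,V\}^J:\ \|\Phi f^t-y_0\|^2\le2kh/n\}.$$

Given $x'\in Z$, round the coordinates of $\tau(x')$ independently and without bias to neighboring integers. This changes only the fractional pixels, by independent centered amounts of variance at most 1. By (11), the result $t$ satisfies

$$\mathbb E\|\Phi f^t-y_0\|^2\le\sum_{p\in\Sigma}\|\Phi_p\|^2\le2kh/n.$$

So some rounding belongs to $\mathcal T$. It follows that, for every $x\in W$, the $\ell_1$ distance from $\tau(x)$ to $\mathcal T$ is at most

$$V\sqrt{Jk}+J\le JV/16,$$

where we used $J\ge1024k$ and $V\ge32$.

Draw $X$ from $\gamma_J$ conditioned on $W$. Let $t$ be the point of $\mathcal T$ nearest to $\tau(X)$ in $\ell_1$, with ties broken lexicographically. If $\|t-t'\|_1\le JV/16$, then $\|\tau(X)-t'\|_1\le JV/8$. An $\ell_1$ ball of radius $r$ in $\mathbb R^J$ has volume $(2r)^J/J!$. This event therefore has probability at most

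$$2\,(J/4)^J/J!\le2(e/4)^J\le e^{-J/8},$$

and (12) holds.

Since $t\in\mathcal T$, we have $\mathbb E\|y-y_0\|^2\le k\sigma^2+2kh/n$. The Gaussian capacity bound gives

$$I\le\frac k2\log\Big(1+\frac{2\epsilon}{\sigma^2}\Big)\le\frac k2\log(1+2S_0).$$

This yields (13) and proves (b).

### 4.5. The exponential regime and the case $d=1$

Let $k\ge n^m$. There is a $k\times n^m$ matrix $A$ with unit rows such that $A^TA$ is $k/n^m$ times the identity, namely a unit-norm tight frame [19]. Let $\phi_j$ equal $A_{ji}/\sqrt n$ on column $i$. Then

$$y=n^{-1/2}A(2\theta-n\mathbf 1)+w.$$

Least squares estimates each $\theta_i$ with Gaussian error of variance $1/(4\lambda)$. After rounding, $\Pr(|\hat\theta_i-\theta_i|\ge j)\le2Q((2j-1)\sqrt\lambda)$ for $j\ge1$. Since $Q(x)e^{x^2/2}$ is decreasing, for $\lambda\ge1$ the risk is at most

$$\frac8n\sum_{j\ge1}Q\big((2j-1)\sqrt\lambda\big)\le\frac8n\,Q(\sqrt\lambda)\sum_{j\ge1}e^{-2j(j-1)}\le\frac9n\,Q(\sqrt\lambda).$$

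For every $\lambda$, the risk is also at most $4/(n\sqrt\lambda)$. Together with the trivial bound 1, this gives $R_{\rm fix}\le4\eta$ when $d=1$.

For the lower bound in (d), use (11) with $h=1$. It gives a layer $\Sigma$ on which the average of $\mathbb E\|\Phi_p\|^2$ is at most $k/n^d$. Give its pixels independent uniform signs, with $+1$ below the layer and $-1$ above it. By (1), all these images lie in $\mathcal F_d$.

Even if the other signs are revealed, any guess of the sign at $p$ is wrong with probability at least $\mathbb E\,Q(\|\Phi_p\|/\sigma)$. A wrong sign costs at least 1 in squared error. The function $x\mapsto Q(\sqrt x)$ is convex and decreasing, so the risk is at least $n^{-d}n^mQ(\sqrt\lambda)=Q(\sqrt\lambda)/n$.

Finally, let $d=1$ and $\lambda<1$. Use (11) with $h=\lfloor n\eta\rfloor$, so that $1\le h\le\lambda^{-1/2}$. Then $\mathbb E\|\Phi\mathbf 1_\Sigma\|^2/\sigma^2\le2\lambda h^2\le2$. By the same convexity, every test between the steps at $a$ and $a+h$ has average error probability at least $Q(\sqrt2)$. The risk is therefore at least $Q(\sqrt2)\,h/n\ge c\eta$. $\square$

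## 5. EXAMPLES

The table evaluates Theorem 1 for $n\times n$ boundary fragments, with $\gamma>0$ fixed and $n$ large. Its entries are proved orders of magnitude, not simulation results. By (c), the error of active learning is at least $c/k$ whenever $k\le cn$.

| Regime | Bound of [1] | $R_{\rm fix}$ | $R_{\rm ran}$ |
|---|---|---|---|
| $\sigma^2=1/n$, $\ k\le n^{1-\gamma}$ | $(\log n)/k$ | $1/(k\log n)$ | $1/(k\log n)$ |
| $\sigma^2=1$, $\ k\le n^{2/3-\gamma}$ | vacuous | $1/k$ | $1/(k\log n)$ |
| $\sigma^2=1$, $\ n^{2/3}\le k\le n^2$ | $(n\log n)/k$ | $(kn^2)^{-1/4}$ | $(kn^2)^{-1/4}$ |

In the first two rows, $R_{\rm ad}$ is also of order $1/(k\log n)$. The second row shows that CS can outperform active learning at a constant noise level. In that regime the comb scheme, with its single random shift, beats every deterministic matrix by a factor of order $\log n$.

## 6. CONCLUSIONS

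For piecewise constant binary images, the error of non-adaptive sampling is the sum of two terms. One is set by the total sensing energy, and the other by the number of digits that one sample can carry. Above the pixel scale, the best randomized design improves on the rate $k^{-1/(d-1)}$ by an unbounded factor exactly when $S\to\infty$. The best deterministic design does so exactly when $S_0\to\infty$.

Some questions remain. Errors below order $1/n$ are determined here only for $\mathcal F_d$ with $k\ge n^{d-1}$. The lower bound for adaptive projections is shown to be sharp only at high SNR. The decoder for $\mathcal B_d$, unlike those for $\mathcal F_d$, uses exhaustive search.
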